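\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\xls}{x_{\rm LS}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sampled Limited Memory Methods Converge\\ at the Block Rate for Every Memory Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reconstructing images from very large or streamed datasets leads to least squares problems whose rows can be read only one block at a time. The \texttt{slimLS} method of Chung, Chung, Slagel and Tenorio preconditions each sampled gradient with the curvature of the last $r+1$ blocks. Their convergence theorem for constant damping, and its later refinements, cover only $r=0$, where nothing is remembered. We prove linear convergence of the mean, and of the mean squared error up to a horizon, for every memory level $r$, every damping parameter and every matrix of full column rank. Our bound gains a factor $e$ every $2(r+1)(1/\mu+24)$ iterations, where $1-\mu$ is the contraction factor of the damped block Kaczmarz method that reads $r+1$ fresh blocks per step. For $r\ge1$ this dependence on $r$ and $\mu$ is optimal up to an absolute constant. The squared horizon and the bias are both $O(1/r)$. The main tool is a contraction inequality for cyclic sweeps whose constants do not depend on the length of the sweep.
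\end{abstract}

\section{Introduction}\label{sec:intro}

In tomography and other high resolution imaging applications, the forward model is often too large to store, and a reconstruction may be needed while measurements are still arriving. An algorithm must then work with a small part of the data at a time. It is natural to ask what it gains by keeping a few of the parts that it has already seen.

We study this question for the linear inverse problem $b=Ax_{\rm true}+\varepsilon$, where $A\in\R^{m\times n}$ has full column rank and $\varepsilon$ is noise. The data $b$ are held fixed, and the target is the least squares (LS) solution
\[
\xls=(A\T A)^{-1}A\T b .
\]
We use the sampling model of Chung, Chung, Slagel and Tenorio \cite{CCST}. The matrices $W_1,W_2,\dots$ are independent and uniform on a set $\{W^{(1)},\dots,W^{(M)}\}\subset\R^{m\times\ell}$, with $\E W_kW_k\T=\beta I$ for some $\beta>0$. Iteration $k$ receives the block $A_k=W_k\T A$ and the data $b_k=W_k\T b$. Given a vector $x_0$, a damping parameter $\alpha>0$ and a memory level $r\ge0$, their \emph{sampled limited memory method for LS} (\texttt{slimLS}) computes
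\begin{equation}\label{eq:slim}
x_k=x_{k-1}-\Big(\alpha^{-1}I+\sum_{j=\max(1,k-r)}^{k}A_j\T A_j\Big)^{-1}A_k\T(A_kx_{k-1}-b_k).
\end{equation}

For $r=0$ this is the damped block Kaczmarz method, which is the case treated by the main theorem of \cite{CCST}. The benefit of taking $r\ge1$ is shown there only by experiment. Two things obstruct the proof when $r\ge1$. The matrix that multiplies the error is no longer symmetric and can have norm greater than one. It also depends on the blocks that produced $x_{k-1}$, so expectations no longer factor.

In this paper we extend that theorem to all $r$, with bounds that show the effect of memory. Put $N=r+1$ and
\begin{equation}\label{eq:mu}
R_s=\E\Big(I+\alpha\sum_{j=1}^{s}A_j\T A_j\Big)^{-1},\qquad \mu_s=1-\|R_s\|_2,\qquad s=0,1,2,\dots
\end{equation}
A damped block Kaczmarz step with $N$ fresh blocks multiplies the mean error by $R_N$. When $\mu_N$ is small, that method therefore reads about $N/\mu_N$ blocks to gain a factor $e$. We show that \texttt{slimLS} converges on the time scale $2N/\mu_N+48N$, although it uses each residual only once. There is no restriction on $\alpha$, and no Gaussian, incoherence or rank assumption on the blocks. We also show that the convergence horizon and the bias tend to zero as $r$ grows with $\alpha$ fixed.

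The paper is organized as follows. Section~\ref{sec:prev} reviews earlier results and the ideas that we borrow. Section~\ref{sec:conv} states the convergence results. Section~\ref{sec:ex} tests them on two examples that can be worked out by hand, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Previous work on row-action methods}\label{sec:prev}

The theory without memory is well developed. Strohmer and Vershynin \cite{SV} proved linear convergence of the randomized Kaczmarz method for consistent systems. Convergence up to a horizon for inconsistent systems is due to Needell \cite{Needell}, and for blocks to Needell and Tropp \cite{NT}. Write $A^{(i)}=(W^{(i)})\T A$ and $A_{\max}=\max_i\|A^{(i)}\|_2^2$. For \eqref{eq:slim} with $r=0$, Theorem~3.1 of \cite{CCST} and its proof give a vector $\widehat x$ such that
\begin{equation}\label{eq:old}
\begin{aligned}
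\|\E x_k-\widehat x\|_2&\le(1-\mu_1)^k\|x_0-\widehat x\|_2,\\
\E\|x_k-\widehat x\|_2^2&\le(1-2c)^k\|x_0-\widehat x\|_2^2+\alpha^2c^{-1}\,\E\|A_k\T(A_k\widehat x-b_k)\|_2^2,
\end{aligned}
\end{equation}
where $c=\mu_1/(1+\alpha A_{\max})$. The closest later work is that of Goldshlager, Hu and Lin \cite{GHL}. They identify $\widehat x$ as a weighted LS solution, strengthen the bounds on variance and bias, and analyze tail averages. Derezi\'nski, Needell, Rebrova and Yang \cite{DNRY} show that, after a randomized Hadamard transform, large damped blocks remove the leading singular values from the convergence rate. In both papers each linear solve involves only the current block.

Much less is known with memory. The asymptotic convergence to $\xls$ discussed in \cite{CCST} requires a decaying damping parameter. Variants of \eqref{eq:slim} are used for Tikhonov regularization \cite{slimTik} and for training neural networks \cite{slimTrain}. The affine projection algorithm of adaptive filtering also keeps a window of rows, but it reuses all of their residuals; see \cite{SS} for a mean-square analysis under simplifying independence assumptions.

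Iteration \eqref{eq:slim} can also be written as recursive LS with generalized forgetting, in the sense of Lai and Bernstein \cite{LB}. They prove exponential stability and robustness to noise under persistent excitation, which requires every run of consecutive blocks of some fixed length to have a uniformly positive definite Gram matrix. With independent sampling this fails almost surely as soon as one block has rank less than $n$. We know of no earlier convergence rate for \eqref{eq:slim} with independent samples, $r\ge1$ and arbitrary constant $\alpha$.

Several ingredients of our proof are standard. The weighted error norm is the usual Lyapunov function for recursive LS \cite{LB}. Conditioning moments on the current window comes from the theory of Markov jump linear systems \cite{CFM}, and our spectral gap estimate is a weighted Efron--Stein inequality \cite{ES}. We construct the stationary solution by starting in the remote past, as in \cite{DF}. The concavity argument behind Lemma~\ref{lem:mu} has been used for Kalman filtering \cite{Sinopoli} and for randomly pivoted Cholesky \cite{CETW}.

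The new ingredient is Lemma~\ref{lem:sweep}. Since \texttt{slimLS} always discards its oldest block, it overwrites its $N$ memory slots cyclically. A spectral gap directly controls updates in random order, and cyclic order can be much slower. For coordinate descent in $N$ variables it can lose a factor of order $N^2$, even on a permutation invariant problem \cite{SY}. Lemma~\ref{lem:sweep} identifies a structure, present in \texttt{slimLS}, under which only an absolute constant is lost.

\section{Convergence properties of \texttt{slimLS} with memory}\label{sec:conv}

We first fix notation. All expectations are over the samples. We write $\|v\|_X^2=v\T Xv$, $\bar H=\E A_k\T A_k=\beta A\T A$ and $\lambda=\lambda_{\min}(\bar H)$. The matrices $R_s$ decrease with $s$, and $0<\mu_s<1$ for $s\ge1$ (see Lemma~\ref{lem:mu}). The sampled LS residual is $\eta_k=b_k-A_k\xls$. By the normal equations, $\E A_k\T\eta_k=0$. Let $\eta_{\max}$ be the largest possible value of $\|\eta_k\|_2$, and put
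\[
\sigma_r^2=\E\|A_k\T\eta_k\|_{R_r}^2\le(1-\mu_r)\,\sigma_0^2 .
\]
Here $\sigma_0^2=\E\|A_k\T\eta_k\|_2^2$ is the variance of the sampled gradient at $\xls$.

\begin{theorem}\label{thm:main}
Let $A$ have full column rank, let $\alpha>0$ and $r\ge0$, and put $N=r+1$. Define
\[
\tau=\frac1{\mu_N}+24,\qquad \rho=e^{-1/(2\tau)},\qquad C_0=\|x_0-\xls\|_2+5\tau\sqrt{\alpha N}\,\eta_{\max}.
\]
There is a vector $\widehat x$, not depending on $x_0$, such that the iterates \eqref{eq:slim} satisfy the following for all $k\ge N$, with $t=\lfloor k/N\rfloor-1$.
\begin{enumerate}
\item The mean converges linearly:
\[
\|\E x_k-\widehat x\|_2\le C_0\,\rho^{t}.
\]
\item For both $x_\star=\widehat x$ and $x_\star=\xls$,
\[
\big(\E\|x_k-x_\star\|_2^2\big)^{1/2}\le n^{1/4}C_0\,\rho^{t/2}+h,
\]
where the convergence horizon $h$ is given by
\[
h^2=4\min\big\{\alpha^2\sigma_r^2,\ \alpha\,\E\|\eta_k\|_2^2\big\}\,\min_{1\le s\le N}\frac{s^2}{\mu_s}.
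\]
\end{enumerate}
Part (ii) also holds without the factor $n^{1/4}$ if $\tau$ is replaced by $2N/\mu_N+1$ in $\rho$ and $C_0$.
\end{theorem}

The bound in (i), and the square of the first term in (ii), decay on the time scale
\[
2N\tau=\frac{2N}{\mu_N}+48N
\]
iterations. The dimension enters the iteration count only through $\log n$. The last sentence of the theorem is what a direct energy argument gives. It avoids the dimension but loses a factor of order $N$ in the rate.

For $r=0$ the vector $\widehat x$ is the one in \eqref{eq:old}, and we claim no improvement over \cite{CCST,GHL} in that case. For $r\ge1$ the vector $\widehat x$ depends on the memory level, so we next bound its distance from $\xls$. This extends the $O(\alpha)$ estimate of \cite[Lemma~3.2]{CCST}.

\begin{lemma}\label{lem:bias}
Under the assumptions of Theorem~\ref{thm:main},
\[
\|\widehat x-\xls\|_{\bar H}\le\alpha\,(1-\mu_r)\sqrt{A_{\max}}\;\sigma_0 .
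\]
\end{lemma}

These results turn any lower bound on $\mu_s$ into a guarantee for \texttt{slimLS}. We record two such bounds. The second is of the kind proved in \cite{DNRY}, with a coherence parameter in place of preprocessing. For $1\le q\le n$, let the columns of $V_q$ be $q$ leading orthonormal eigenvectors of $\bar H$, and put
\[
K_q=\max_i\|A^{(i)}\bar H^{-1/2}V_q\|_2^2,\qquad L_q=\max_i\|A^{(i)}(I-V_qV_q\T)\|_2^2 .
\]

\begin{lemma}\label{lem:mu}
Let $A$ have full column rank, and let $\alpha>0$ and $s\ge1$.
\begin{enumerate}
\item We have $\mu_1\ge\lambda/(\alpha^{-1}+A_{\max})$ and $1-\mu_s\le1/(1+s\mu_1)$. The latter is equivalent to $s/\mu_s\le s+1/\mu_1$.
\item If $s\ge4+6K_q\log\dfrac{K_q(1+\alpha A_{\max})}{1+\alpha L_q}$, then $\dfrac{s}{\mu_s}\le s+\dfrac{4(\alpha^{-1}+L_q)}{\lambda}$.
\end{enumerate}
\end{lemma}

By part (i), every problem satisfies
\[
2N\tau\le\frac2{\mu_1}+50N,\qquad
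h^2\le\frac{4\alpha^2\sigma_0^2}{\mu_1(1+r\mu_1)},\qquad
\|\widehat x-\xls\|_{\bar H}\le\frac{\alpha\sqrt{A_{\max}}\,\sigma_0}{1+r\mu_1}.
\]
Thus the time scale is at most twice the memoryless scale $1/\mu_1$ plus $O(N)$, and the squared horizon and the bias are $O(1/r)$. Once $N$ passes the threshold in part (ii),
\[
2N\tau\le\frac{8(\alpha^{-1}+L_q)}{\lambda}+50N .
\]
The $q$ leading singular values of $A$ then affect the rate only through a logarithm in the required memory.

A fixed positive definite matrix $C$ may replace $I$ in \eqref{eq:slim}: apply the results to the matrix $AC^{-1/2}$ and the iterates $C^{1/2}x_k$. They therefore also cover \texttt{slimLS} for the augmented Tikhonov system of \cite[Section~2]{CCST}.

\section{Illustrative examples}\label{sec:ex}

In both examples, each iteration samples one of two rows with equal probability.

\subsection{Sharpness of the rate and the horizon}

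Let $n=1$, $A=(1,1)\T$ and $b=(\epsilon,-\epsilon)\T$. Then $\widehat x=\xls=0$ and $\mu_s=\alpha s/(1+\alpha s)$. For $k\ge N$,
\[
x_k=\Big(1-\frac{\mu_N}{N}\Big)x_{k-1}+\frac{\mu_N}{N}\,b_k,
\qquad
\E x_k=(1-\mu_N)\Big(1-\frac{\mu_N}{N}\Big)^{k-N}x_0 .
\]
The exact time scale of the mean is $-1/\log(1-\mu_N/N)\ge N/\mu_N-1$, and $\mu_N$ takes every value in $(0,1)$ as $\alpha$ varies. So for $N\ge2$, no bound in terms of $N$ and $\mu_N$ can improve on $2N\tau$ by more than an absolute constant. The ratio of $2N\tau$ to the exact time scale tends to $2$ as $\mu_N\to0$.

The limiting mean squared error in this example is
\[
\frac{\mu_N\,\epsilon^2}{2N-\mu_N}\ge\frac{\alpha\epsilon^2}{2(1+\alpha N)},
\qquad\text{while}\qquad
h^2\le\frac{4\alpha(1+\alpha)\epsilon^2}{1+\alpha r}.
\]
The two differ by a factor of at most $8(1+\alpha)^2$ for all $r$. Hence the order $1/r$ of the squared horizon cannot be improved.

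\subsection{Acceleration by one stored block}

Let $A$ have rows $(1,\epsilon)$ and $(1,-\epsilon)$ with $0<\epsilon<1$. Every right-hand side is consistent, so $h=0$. Take $x_0-\xls=(0,1)\T$. We have
\[
I-R_1=\frac{\alpha}{1+\alpha(1+\epsilon^2)}\operatorname{diag}(1,\epsilon^2).
\]
With $r=0$ it follows that $\|\E x_k-\xls\|_2\ge(1-\epsilon^2)^k$ for every choice of $\alpha$.

Now take $r=1$ and $\alpha\ge\epsilon^{-2}$. Two samples are distinct with probability $1/2$, and their Gram matrix is then $2\operatorname{diag}(1,\epsilon^2)$. Therefore $\mu_2\ge\frac12\cdot\frac23$, and Theorem~\ref{thm:main} gives a time scale of at most $108$ iterations for every $\epsilon$. The guaranteed gain over the best tuned method with $r=0$ is unbounded as $\epsilon\to0$.

\section{Conclusions}\label{sec:con}

We have extended the convergence theorem for \texttt{slimLS} from $r=0$ to every memory level, without restricting the damping parameter. The rate is governed by the curvature of the whole window, and its worst-case order is optimal. Memory also reduces the horizon and the bias at fixed damping. Our comparisons count sampled blocks and ignore the cost of the linear solve, which grows with $r$. We have not optimized the constant $24$, and we do not know whether the factor $n^{1/4}$ can be removed at the same rate. Sampling without replacement is not covered.

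\appendix

\section{A contraction inequality for cyclic sweeps}\label{app:sweep}

Let $\cK$ be a finite-dimensional real inner product space on which the permutations of $\{1,\dots,N\}$ act orthogonally. For $\cJ\subset\{1,\dots,N\}$, call a vector \emph{$\cJ$-symmetric} if it is fixed by every permutation that moves only elements of $\cJ$. Let $Q_1,\dots,Q_N$ be commuting orthogonal projections on $\cK$ such that
\begin{itemize}
\item[(a)] $\pi Q_i\pi^{-1}=Q_{\pi(i)}$ for every permutation $\pi$ and every $i$;
\item[(b)] for every $\cJ$, a vector annihilated by all $Q_i$ with $i\in\cJ$ is $\cJ$-symmetric.
\end{itemize}
Let $\cH\subset\cK$ be a permutation invariant subspace with orthogonal projection $\Pi$. Define $T_i:\cH\to\cH$ by $T_if=f-\Pi Q_if$. Then
\begin{equation}\label{eq:diss}
\|f\|^2-\|T_if\|^2=2\|Q_if\|^2-\|\Pi Q_if\|^2\ge\|Q_if\|^2 .
\end{equation}

\begin{lemma}\label{lem:sweep}
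Suppose that $\sum_{i=1}^N\|Q_if\|^2\ge\mu\|f\|^2$ for all $f\in\cH$, where $0<\mu\le1$. Then
\[
\|T_N\cdots T_1\|^2\le1-\frac{\mu}{1+24\mu},
\]
and the same holds for every other order of the factors.
\end{lemma}

The idea is to build, backwards in time, a symmetrized average $u$ of the vectors visited by the sweep. If the sweep loses little norm, then $u$ is close to the starting vector and $\sum_i\|Q_iu\|^2$ is small. The hypothesis rules this out.

\begin{proof}
By (a), all orders give conjugate products, so we treat the stated one. Put
\[
\gamma=\frac{2\mu}{1+\mu}\in(0,1],\qquad\theta=\frac{\gamma}{2+3\gamma}=\frac{\mu}{1+4\mu}.
\]

\emph{Step 1: symmetrization.} Let $\Sigma_\cJ$ be the average of the permutations of $\cJ$. It is the orthogonal projection onto the $\cJ$-symmetric vectors. Put $\Lambda_\cJ=\sum_{i\in\cJ}Q_i$ and $|u|_\cJ^2=\ip{u}{\Lambda_\cJ u}$. The operator $\Sigma_\cJ$ commutes with $\Pi$, with $\Lambda_\cJ$, and with $Q_i$ for $i\notin\cJ$. Let $k\in\cJ$ and $\nu=|\cJ|$. For $\cJ$-symmetric $y,y'$ and any $u\in\cK$,
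\begin{align}
\ip{y}{\Lambda_\cJ y'}&=\nu\ip{y}{Q_ky'},\label{eq:F1}\\
|u|_\cJ^2&\ge\|u-\Sigma_\cJ u\|^2,\label{eq:F2}\\
|\ip{u}{Q_ky}|&\le\nu^{-1/2}\,|u|_\cJ\,\|y\|.\label{eq:F3}
\end{align}
Identity \eqref{eq:F1} follows from (a). Since the $Q_i$ commute, the eigenvalues of $\Lambda_\cJ$ are nonnegative integers. By (b) its kernel consists of $\cJ$-symmetric vectors, and \eqref{eq:F2} follows. For \eqref{eq:F3}, note that $Q_ky$ lies in the range of $\Lambda_\cJ$. The pseudoinverse $\Lambda_\cJ^\dagger$ commutes with $Q_k$ and $\Sigma_\cJ$. The Cauchy--Schwarz inequality and \eqref{eq:F1} thus give
\[
\ip{u}{Q_ky}^2\le|u|_\cJ^2\,\ip{\Lambda_\cJ^\dagger y}{Q_ky}
=\nu^{-1}|u|_\cJ^2\,\ip{\Lambda_\cJ^\dagger y}{\Lambda_\cJ y}\le\nu^{-1}|u|_\cJ^2\,\|y\|^2 .
\]

\emph{Step 2: one update.} Keep $\cJ$, $k$ and $\nu$, and write $Q=Q_k$. For $w,u\in\cH$ define
\begin{equation}\label{eq:uprime}
z=\Sigma_\cJ w,\qquad u'=\Sigma_\cJ\big(u+\nu^{-1}(w-u)\big),\qquad D=\|w\|^2-\|T_kw\|^2,
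\end{equation}
and
\[
X=\|T_kw-u\|^2-\|z-u'\|^2,\qquad Y=|u|_{\cJ\setminus\{k\}}^2-|u'|_\cJ^2 .
\]
We claim that
\begin{equation}\label{eq:onestep}
(1+\gamma)X+Y\ge\theta\|w-z\|^2-(1+4\gamma)D .
\end{equation}

Let $v=w-u$. Split $u=u_s+u_\perp$ and $v=v_s+v_\perp$, where $u_s=\Sigma_\cJ u$ and $v_s=\Sigma_\cJ v$. Then $z-u'=(1-1/\nu)v_s$. Since $u\in\cH$, we also have $\|T_kw-u\|^2=\|v\|^2-D+2\ip{Qw}{Qu}$. Hence
\begin{equation}\label{eq:X}
X=\|v_\perp\|^2+\frac{2\nu-1}{\nu^2}\|v_s\|^2-D+2\ip{Qw}{Qu}.
\end{equation}
Put $\delta=u-u'=u_\perp-v_s/\nu$. By \eqref{eq:F1}, $\ip{u'}{\Lambda_\cJ\delta}=-\ip{u'}{Qv_s}$. Expanding $|u'+\delta|_\cJ^2$ and substituting $u'=u-\delta$ gives
\[
Y=|\delta|_\cJ^2+2\ip{\delta}{Qv_s}-2\ip{v_s}{Qu}-\|Qu\|^2 .
\]
Now $\ip{Qw}{Qu}=\|Qu\|^2+\ip{v_s}{Qu}+\ip{v_\perp}{Qu}$. With $g=v_\perp+Qu$ we obtain the identity
\[
X+Y=-D+\|g\|^2+\Big[\,|\delta|_\cJ^2+2\ip{\delta}{Qv_s}+\frac{2\nu-1}{\nu^2}\|v_s\|^2\Big].
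\]
Apply \eqref{eq:F3} and minimize over $\|v_s\|$. This shows that the bracket is at least $\frac{\nu-1}{2\nu-1}|\delta|_\cJ^2$. For $\nu\ge2$ this is at least $\frac13\|u_\perp\|^2$ by \eqref{eq:F2}. For $\nu=1$ the same bound holds because $u_\perp=0$. Thus
\begin{equation}\label{eq:XY}
X+Y\ge-D+\|g\|^2+\tfrac13\|u_\perp\|^2 .
\end{equation}

Next substitute $Qu=g-v_\perp$ in \eqref{eq:X}. By \eqref{eq:diss}, $2\ip{Qw}{v_\perp}\le2D+\frac12\|v_\perp\|^2$, so
\[
X\ge\tfrac12\|v_\perp\|^2-3D+2\ip{Qw}{g}.
\]
Add $\gamma$ times this inequality to \eqref{eq:XY}. Since $\|g\|^2+2\gamma\ip{Qw}{g}\ge-\gamma^2\|Qw\|^2\ge-\gamma D$,
\[
(1+\gamma)X+Y\ge\tfrac\gamma2\|v_\perp\|^2+\tfrac13\|u_\perp\|^2-(1+4\gamma)D .
\]
By Cauchy--Schwarz, the first two terms sum to at least $(2/\gamma+3)^{-1}\|u_\perp+v_\perp\|^2=\theta\|w-z\|^2$. This proves \eqref{eq:onestep}.

\emph{Step 3: the whole sweep.} Let $f_0\in\cH$ and $f_k=T_kf_{k-1}$. Put
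\[
\cJ_k=\{k+1,\dots,N\},\qquad z_k=\Sigma_{\cJ_k}f_k,\qquad w_k=\Sigma_{\cJ_k}f_{k-1}.
\]
Because $T_k$ commutes with $\Sigma_{\cJ_k}$, we have $T_kw_k=z_k$ and $T_k(f_{k-1}-w_k)=f_k-z_k$. So the numbers
\[
D_k=\|w_k\|^2-\|z_k\|^2,\qquad D_k'=\|f_{k-1}-w_k\|^2-\|f_k-z_k\|^2
\]
are nonnegative, and their sum is $\|f_{k-1}\|^2-\|f_k\|^2$. Because $\cJ_k\subset\cJ_{k-1}$, we have $\Sigma_{\cJ_{k-1}}w_k=z_{k-1}$ and
\[
\|f_{k-1}-z_{k-1}\|^2=\|f_{k-1}-w_k\|^2+\|w_k-z_{k-1}\|^2 .
\]

Set $u_N=f_N$. For $k=N,\dots,1$, let $u_{k-1}\in\cH$ be the vector $u'$ in \eqref{eq:uprime} for $\cJ=\cJ_{k-1}$, $w=w_k$ and $u=u_k$. Define
\[
\Psi_k=(1+\gamma)\|z_k-u_k\|^2+|u_k|_{\cJ_k}^2+\theta\|f_k-z_k\|^2 .
\]
With $X$ and $Y$ taken at step $k$, inequality \eqref{eq:onestep} and $\theta\le1$ give
\[
\Psi_k-\Psi_{k-1}=(1+\gamma)X+Y-\theta\|w_k-z_{k-1}\|^2-\theta D_k'\ge-(1+4\gamma)(D_k+D_k').
\]
Since $\Psi_N=0$, summation yields $\Psi_0\le(1+4\gamma)(\|f_0\|^2-\|f_N\|^2)$. On the other hand, the hypothesis gives
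\[
\Psi_0\ge\|z_0-u_0\|^2+\mu\|u_0\|^2+\theta\|f_0-z_0\|^2
\ge\frac{\mu}{1+\mu}\|z_0\|^2+\theta\|f_0-z_0\|^2\ge\theta\|f_0\|^2 .
\]
It remains to note that, for $\mu\le1$,
\[
\frac{\theta}{1+4\gamma}=\frac{\mu(1+\mu)}{(1+4\mu)(1+9\mu)}\ge\frac{\mu}{1+24\mu}.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:conv}}\label{app:proofs}

Define
\[
H_k=\alpha A_k\T A_k,\qquad\xi_k=\alpha A_k\T\eta_k,\qquad
S_k=I+\sum_{j=k-r}^{k}H_j,\qquad G_k=S_k-H_{k-r},
\]
so that $S_k=G_{k-1}+H_k$. With the convention $H_j=0$ for $j\le0$, the errors $e_k=x_k-\xls$ of \eqref{eq:slim} satisfy
\begin{equation}\label{eq:rec}
S_ke_k=G_{k-1}e_{k-1}+\xi_k .
\end{equation}
We also consider \eqref{eq:rec} for an i.i.d.\ extension $(W_k)_{k\in\mathbb Z}$ of the samples, in which every window is full. The two conventions give the same $S_k$ and $G_{k-1}$ for $k\ge N$. Lemma~\ref{lem:energy} holds under either convention. After it we use the two-sided one, except for the actual errors $e_k$. A \emph{homogeneous solution} is a solution of \eqref{eq:rec} with $\eta_k$ and $\xi_k$ replaced by zero.

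\begin{lemma}\label{lem:energy}
Let $(e_k)$ solve \eqref{eq:rec}. Put $d_k=e_{k-1}-e_k$ and $\Delta_k=\|d_k\|_{G_{k-1}}^2+\|e_k\|_{H_k}^2$, and let $1\le s\le N$. Then:
\begin{enumerate}
\item $\|e_k\|_{S_k}^2+\Delta_k=\|e_{k-1}\|_{G_{k-1}}^2+2e_k\T\xi_k$;
\item $\|e_k\|_{S_k}^2\le\|e_{k-1}\|_{S_{k-1}}^2+\alpha\eta_{\max}^2$;
\item $\|e_j-e_{j+s}\|_2^2+\sum_{l=j+1}^{j+s}\|e_{j+s}\|_{H_l}^2\le s\sum_{i=j+1}^{j+s}\Delta_i$;
\item $\mu_s\,\E\|e_j\|_2^2\le s\sum_{i=j+1}^{j+s}\E\Delta_i$, if $e_j$ is square integrable and independent of the samples after time $j$.
\end{enumerate}
The same statements hold for homogeneous solutions, with $\xi_k=0$ and $\eta_{\max}=0$.
\end{lemma}

\begin{proof}
(i) Expand $\|e_k+d_k\|_{G_{k-1}}^2$ and use $G_{k-1}d_k=H_ke_k-\xi_k$.

(ii) Combine (i) with $2e_k\T\xi_k\le\|e_k\|_{H_k}^2+\alpha\|\eta_k\|_2^2$ and $G_{k-1}\preceq S_{k-1}$.

(iii) Write $e_j-e_{j+s}=\sum_{i=j+1}^{j+s}d_i$ and $e_{j+s}=e_l-\sum_{i=l+1}^{j+s}d_i$. Each expression has at most $s$ terms. By Cauchy--Schwarz, the left side of (iii) is at most
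\[
s\sum_{i=j+1}^{j+s}\Big(\|e_i\|_{H_i}^2+\|d_i\|_2^2+\sum_{l=j+1}^{i-1}\|d_i\|_{H_l}^2\Big).
\]
Since $i-1-j\le r$, we have $I+\sum_{l=j+1}^{i-1}H_l\preceq G_{i-1}$, and (iii) follows.

(iv) Let $Z=\sum_{l=j+1}^{j+s}H_l$. The left side of (iii) is at least
\[
\min_z\big(\|e_j-z\|_2^2+\|z\|_Z^2\big)=e_j\T\big(I-(I+Z)^{-1}\big)e_j .
\]
Take expectations and use $I-R_s\succeq\mu_sI$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $(z_k)_{k\ge j}$ be a homogeneous solution. Suppose that $z_j$ is a function of the samples up to time $j$, and that $\|z_j\|_{S_j}\le c$ almost surely. Then for integers $t\ge0$ and $k=j+tN$,
\[
\|\E z_k\|_2\le c\rho^t,\qquad
\E\|z_k\|_2^2\le\sqrt n\,c^2\rho^t,\qquad
\E\|z_k\|_2^2\le c^2\Big(1+\frac{\mu_N}{4N}\Big)^{-t}.
\]
\end{lemma}

\begin{proof}
\emph{Conditional moments.} Store the label of $W_l$ in the slot $i\in\{1,\dots,N\}$ with $i\equiv l\pmod N$. The window at time $k$ is then a uniformly distributed element $\omega^k$ of $\Omega=\{1,\dots,M\}^N$. For $\omega\in\Omega$ put
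\[
\Gamma_0=I,\qquad\Gamma_i(\omega)=\alpha(A^{(\omega_i)})\T A^{(\omega_i)}\quad(1\le i\le N),\qquad S=\sum_{i=0}^N\Gamma_i .
\]
For functions on $\Omega$, let $\mathbb E$ be the average over $\omega$ and let $\mathbb E_i$ be the average over $\omega_i$ alone. Fix $p\in\{1,2\}$ and define
\[
F_k(\omega)=\E[\,z_k^{\otimes p}\mid\omega^k=\omega\,].
\]
If step $k$ overwrites slot $i$, then $S_k=S(\omega^k)$ and $G_{k-1}=(S-\Gamma_i)(\omega^k)$. The new label is independent of $(z_{k-1},\omega^{k-1})$, and the other labels are unchanged. Hence
\begin{equation}\label{eq:moment}
F_k=\big(S^{-1}(S-\Gamma_i)\big)^{\otimes p}\,\mathbb E_iF_{k-1}.
\end{equation}

\emph{The setting of Appendix~\ref{app:sweep}.} For $a\in\{0,\dots,N\}^p$ put $\Gamma_a=\Gamma_{a_1}\otimes\dots\otimes\Gamma_{a_p}$. Write $i\in a$ if $i$ is an entry of $a$. Then
\[
\sum_a\Gamma_a=S^{\otimes p},\qquad\sum_{a:\,i\notin a}\Gamma_a=(S-\Gamma_i)^{\otimes p}.
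\]
Let $\cK$ be the space of functions $u(a,\omega)\in\R^{n^p}$, with $\|u\|^2=\sum_a\E\|u(a,\cdot)\|_2^2$. Permutations act by $(\pi u)(a,\omega)=u(\pi^{-1}a,\omega\circ\pi)$, where $\pi(0)=0$ and $\pi^{-1}$ is applied to each entry of $a$. For $1\le i\le N$ define
\[
(P_iu)(a,\cdot)=\begin{cases}\mathbb E_iu(a,\cdot),&i\notin a,\\0,&i\in a,\end{cases}
\qquad Q_i=I-P_i .
\]
These are commuting orthogonal projections, and they satisfy (a). If $Q_iu=0$ for all $i\in\cJ$, then $u$ vanishes whenever $a$ meets $\cJ$, and $u$ does not depend on $(\omega_i)_{i\in\cJ}$. This gives (b).

For $F:\Omega\to\R^{n^p}$ put $(UF)(a,\omega)=\Gamma_a(\omega)^{1/2}F(\omega)$. Then $\|UF\|^2=\E F\T S^{\otimes p}F$. Let $\cH$ be the range of $U$. It is permutation invariant because $\Gamma_{\pi^{-1}a}(\omega\circ\pi)=\Gamma_a(\omega)$. When $i\notin a$, the matrix $\Gamma_a$ does not depend on $\omega_i$. So for every $F$, by \eqref{eq:moment},
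\[
\ip{UF}{P_iUF_{k-1}}=\E F\T(S-\Gamma_i)^{\otimes p}\,\mathbb E_iF_{k-1}=\ip{UF}{UF_k}.
\]
This says that $UF_k=\Pi P_iUF_{k-1}=T_iUF_{k-1}$.

\emph{The spectral gap.} The function $P_1\cdots P_NUF$ equals $\E F$ at $a=(0,\dots,0)$ and vanishes at all other $a$. Commuting projections satisfy $\sum_iQ_i\succeq I-P_1\cdots P_N$, so
\[
\sum_i\|Q_iUF\|^2\ge\|UF\|^2-\|\E F\|_2^2 .
\]
For a unit vector $v$, Cauchy--Schwarz gives
\[
(v\T\E F)^2\le\big(v\T\,\E(S^{-1})^{\otimes p}\,v\big)\,\|UF\|^2 .
\]
Since $\E S^{-1}=R_N$ and $S^{-1}\otimes S^{-1}\preceq S^{-1}\otimes I$, it follows that
\begin{equation}\label{eq:meanbound}
\|\E F\|_2^2\le(1-\mu_N)\|UF\|^2 .
\end{equation}
The hypothesis of Lemma~\ref{lem:sweep} therefore holds with $\mu=\mu_N$.

\emph{The first two bounds.} Any $N$ consecutive steps apply each $T_i$ once. By Lemma~\ref{lem:sweep} they multiply $\|UF_k\|$ by at most $(1-1/\tau)^{1/2}\le\rho$. Jensen's inequality gives $\|UF_j\|\le c^p$. With \eqref{eq:meanbound} we get $\|\E z_k^{\otimes p}\|_2\le c^p\rho^t$ for $k=j+tN$. The case $p=1$ is the first bound. The case $p=2$ gives the second, because
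\[
\E\|z_k\|_2^2=\operatorname{tr}\E z_kz_k\T\le\sqrt n\,\|\E z_kz_k\T\|_F .
\]

\emph{The third bound.} Apply Lemma~\ref{lem:energy} to $(z_k)$ with $s=N$. Put $\Delta=\sum_{i=j+1}^{j+N}\E\Delta_i$ and $E_k=\E\|z_k\|_{S_k}^2$. Part (i) gives $\Delta\le E_j-E_{j+N}$. Parts (iii) and (iv) give
\[
E_{j+N}\le2\,\E\|z_j\|_2^2+2N\Delta\le\frac{4N}{\mu_N}\,\Delta .
\]
Hence $E_{j+N}\le(1+\mu_N/(4N))^{-1}E_j$. Repeat this $t$ times and use $S_k\succeq I$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
\emph{A stationary solution.} Let $c_1=\sqrt{\alpha N}\,\eta_{\max}$. Let $y_k^{[l]}$ be the solution of \eqref{eq:rec} that starts from zero at time $l$. Suppose that $j=k-tN$ and $j-N\le l\le j$. From time $j$ on, $y^{[l]}-y^{[j]}$ is a homogeneous solution. By Lemma~\ref{lem:energy}(ii), its $S_j$-norm at time $j$ is at most $c_1$. Lemma~\ref{lem:decay} then gives
\begin{equation}\label{eq:cauchy}
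\big\|\E(y_k^{[l]}-y_k^{[j]})\big\|_2\le c_1\rho^t,\qquad
\big(\E\|y_k^{[l]}-y_k^{[j]}\|_2^2\big)^{1/2}\le n^{1/4}c_1\rho^{t/2}.
\end{equation}
These bounds are summable in $t$, so $y_k^{[l]}$ has an $L^2$ limit $y_k$ as $l\to-\infty$. The limit solves \eqref{eq:rec}, and it is the same function of $(W_k,W_{k-1},\dots)$ for every $k$. Thus $(y_k,W_k)$ is stationary. Define
\[
\widehat x=\xls+\E y_k .
\]

\emph{Convergence to it.} Let $k\ge N$, $t=\lfloor k/N\rfloor-1$ and $j=k-tN$, so that $N\le j<2N$. By Lemma~\ref{lem:energy}(ii), the actual error satisfies $\|e_j\|_{S_j}\le\|e_0\|_2+\sqrt2\,c_1$. Apply Lemma~\ref{lem:decay} to the homogeneous solution $e-y^{[j]}$, and sum \eqref{eq:cauchy} over $t,t+1,\dots$ to bound $y_k^{[j]}-y_k$. Since
\[
\sqrt2+\frac1{1-\rho}\le\sqrt2+\frac1{1-\sqrt\rho}\le\sqrt2+1+4\tau\le5\tau,
\]
we obtain
\begin{equation}\label{eq:couple}
\|\E(e_k-y_k)\|_2\le C_0\rho^t,\qquad
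\big(\E\|e_k-y_k\|_2^2\big)^{1/2}\le n^{1/4}C_0\rho^{t/2}.
\end{equation}
The first inequality is (i).

\emph{The horizon.} Let $d_k$ and $\Delta_k$ now refer to $(y_k)$. By Lemma~\ref{lem:energy}(i), stationarity and $G_k\preceq S_k$,
\[
\E\Delta_k\le2\,\E y_k\T\xi_k .
\]
The vector $\xi_k$ has mean zero and is independent of $(y_{k-1},G_{k-1})$. Moreover $\E G_{k-1}^{-1}=R_r$. Hence
\[
\E y_k\T\xi_k=-\E d_k\T\xi_k\le(\E\Delta_k)^{1/2}\big(\E\|\xi_k\|_{G_{k-1}^{-1}}^2\big)^{1/2}=\alpha\sigma_r(\E\Delta_k)^{1/2}.
\]
We also have
\[
\E y_k\T\xi_k=\alpha\,\E(A_ky_k)\T\eta_k\le(\E\Delta_k)^{1/2}\big(\alpha\,\E\|\eta_k\|_2^2\big)^{1/2}.
\]
Therefore $\E\Delta_k\le4\min\{\alpha^2\sigma_r^2,\alpha\,\E\|\eta_k\|_2^2\}$. Lemma~\ref{lem:energy}(iv) and stationarity give $\mu_s\,\E\|y_k\|_2^2\le s^2\,\E\Delta_k$ for $1\le s\le N$. It follows that
\[
\E\|y_k-\E y_k\|_2^2\le\E\|y_k\|_2^2\le h^2 .
\]
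Now $x_k-\xls=(e_k-y_k)+y_k$ and $x_k-\widehat x=(e_k-y_k)+(y_k-\E y_k)$. Part (ii) follows from \eqref{eq:couple} and the triangle inequality in $L^2$.

Finally, let $\tau'=2N/\mu_N+1$. Then $\tau'\ge3>1+\sqrt2$ and $(1+\mu_N/(4N))^{-1}\le e^{-1/(2\tau')}$. Using the third bound of Lemma~\ref{lem:decay} in place of the second, the same argument proves (ii) with $\tau'$ and without $n^{1/4}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:bias}}]
Let $u=\E y_k=\widehat x-\xls$, and put
\[
f_k=\E[\,y_k\mid W_{k-r},\dots,W_k\,],\qquad g_k=\E[\,y_k\mid W_{k-r+1},\dots,W_k\,].
\]
For $r=0$ the second conditioning is empty. Conditioning \eqref{eq:rec} on the window gives $S_kf_k=G_{k-1}g_{k-1}+\xi_k$. Since $S_k^{-1}\preceq G_{k-1}^{-1}$, and $\xi_k$ is centered and independent of the past,
\[
\E\|f_k\|_{G_k}^2\le\E\|f_k\|_{S_k}^2\le\E\|g_{k-1}\|_{G_{k-1}}^2+\alpha^2\sigma_r^2 .
\]
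The matrix $G_k$ is a function of $W_{k-r+1},\dots,W_k$. So the leftmost term equals $\E\|g_k\|_{G_k}^2+\E\|f_k-g_k\|_{G_k}^2$. By stationarity,
\[
\E\|f_k-g_k\|_{G_k}^2\le\alpha^2\sigma_r^2 .
\]

Next take expectations in \eqref{eq:rec} and use $S_k=G_k+H_{k-r}$. Stationarity gives $\E H_{k-r}y_k=0$, and hence $\E H_{k-r}f_k=0$. The matrix $H_{k-r}$ is independent of $(g_k,G_k)$, so $\E H_{k-r}g_k=\alpha\bar Hu$ and
\[
\alpha\|u\|_{\bar H}^2=-\E u\T H_{k-r}(f_k-g_k)\le\alpha\sigma_r\big(\E\|H_{k-r}u\|_{R_r}^2\big)^{1/2}.
\]
Since $H_{k-r}^2\preceq\alpha A_{\max}H_{k-r}$, the last expectation is at most $(1-\mu_r)\alpha^2A_{\max}\|u\|_{\bar H}^2$. The bound $\sigma_r^2\le(1-\mu_r)\sigma_0^2$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:mu}}]
For $X\succ0$ let $\phi(X)=\E(X^{-1}+H_k)^{-1}$. The Woodbury identity gives
\[
v\T(X^{-1}+H_k)^{-1}v=\min_w\big(\|v-A_k\T w\|_X^2+\alpha^{-1}\|w\|_2^2\big).
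\]
So $\phi$ is monotone and concave, and Jensen's inequality yields $R_{s+1}\preceq\phi(R_s)$.

(i) We have $I-R_1=\E H_k(I+H_k)^{-1}\succeq\alpha\bar H/(1+\alpha A_{\max})$, which gives the bound on $\mu_1$. Suppose that $R_s\preceq c^{-1}I$ with $c\ge1$. Since $H_k(cI+H_k)^{-1}\succeq c^{-1}H_k(I+H_k)^{-1}$,
\[
R_{s+1}\preceq c^{-1}\big(I-\E H_k(cI+H_k)^{-1}\big)\preceq c^{-1}(1-\mu_1/c)\,I\preceq(c+\mu_1)^{-1}I .
\]
Induction from $R_0=I$ proves (i).

(ii) Suppose that $R_s\preceq X=(I+\theta\bar H)^{-1}$, and that $\alpha^{-1}+\|A_kXA_k\T\|_2\le\kappa$ for every block. By the Woodbury identity, and because $X$ commutes with $\bar H$,
\[
R_{s+1}\preceq X-\kappa^{-1}X\bar HX\preceq\big(I+(\theta+\kappa^{-1})\bar H\big)^{-1}.
\]
For $\theta=0$ we may take $\kappa=\alpha^{-1}+A_{\max}$. For $\theta>0$ we have
\[
X\preceq\theta^{-1}\bar H^{-1/2}V_qV_q\T\bar H^{-1/2}+I-V_qV_q\T,
\]
so we may take $\kappa=a+K_q/\theta$, where $a=\alpha^{-1}+L_q$. Thus $R_s\preceq(I+\theta_s\bar H)^{-1}$ for the increasing sequence
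\[
\theta_1=\frac1{\alpha^{-1}+A_{\max}},\qquad\theta_{j+1}=\theta_j+\frac1{a+K_q/\theta_j}.
\]

Note that $K_q\ge1$, because $\E\|A_k\bar H^{-1/2}v\|_2^2=1$ for every unit vector $v$. While $\theta_j<K_q/a$, each step multiplies $\theta_j$ by at least $1+1/(2K_q)\ge e^{1/(3K_q)}$. So the level $K_q/a$ is reached by the index
\[
1+\Big\lceil3K_q\log\frac{K_q}{a\theta_1}\Big\rceil\le\frac s2 .
\]
Every later step adds at least $1/(2a)$, and hence $\theta_s\ge s/(4a)$. The claim follows from $1/\mu_s\le1+1/(\theta_s\lambda)$.
\end{proof}

\end{document}
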